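# A Nearly Exponential Lower Bound for Stationary Symmetric Splittings of P-Matrix Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow's inexact QP-based method turns a complementarity problem into a sequence of symmetric problems, which can be solved by matrix splitting. We ask whether one well-chosen symmetric splitting, applied directly to a P-matrix problem, can do the same job at a comparable cost. It cannot. For all large $n$, we give an explicit P-matrix of order $n$, with polynomially bounded condition number, for which every fixed symmetric positive definite splitting matrix needs at least $\exp(n^{1-o(1)})$ iterations to halve the error. This is a worst case over right-hand sides and starting points. The bound extends to splitting P-matrices with, entrywise, at most half the asymmetry of the problem matrix. For the local convergence factor, both the exponent and the fraction one half are asymptotically sharp. In contrast, the QP-based method with a diagonal inner splitting has a cost polynomial in the condition number for every normalized P-matrix.

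**Key words.** Linear complementarity problems, P-matrices, splitting methods, quadratic programs, lower bounds.

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The *linear complementarity problem* LCP$(q,M)$ asks for a vector $x$ with

$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0.$$

It has exactly one solution for every $q$ if and only if $M$ is a P-matrix, i.e., has positive principal minors. An equivalent condition is that

$$\nu_M(x):=\max_i x_i(Mx)_i$$

be positive for all $x\neq0$, see [4]. Following Mathias and Pang [14], but in the Euclidean norm, we measure the conditioning of a P-matrix by

$$\kappa(M):=\|M\|\big/\min_{\|x\|=1}\nu_M(x)\ \ge1 .$$

Kanzow [9] solves complementarity problems on two levels. The outer level linearizes the Fischer reformulation and produces strictly convex quadratic programs over $\mathbb R^n_+$. The inner level solves them inexactly, for instance by the extragradient method or by a splitting method.

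A splitting step with a symmetric positive definite matrix $B$ is itself such a quadratic program. Applied directly to LCP$(q,M)$, it reads

$$\min\ (Mx+q)^Td+\tfrac12d^TBd\quad\text{s.t.}\quad x+d\ge0. \tag{1}$$

So it is natural to ask whether the two levels can be merged. Given a well-conditioned P-matrix $M$ and unlimited preprocessing, can one find a matrix $B$, possibly dense, for which iteration (1) converges reasonably fast for all $q$?

We show that the answer is negative. For an explicit matrix with $\kappa(M)\le4n^{10}$, every choice of $B$ needs at least $\exp(n^{1-o(1)})$ iterations to halve the error in the worst case (Theorem 3.6). The bound also covers projected SOR in the natural order and, with a smaller exponent, its block versions. The same matrix is handled at a polynomial rate by the extragradient method (Theorem 4.1) and, after normalization, by the two-level method of [9] (Theorem 4.5).

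The theory of splitting methods mostly gives sufficient conditions for convergence, based on symmetry, monotonicity or diagonal dominance [4, 13, 17, 21]. Related continuous dynamics have been analyzed under diagonal stability [18] and under separation of time scales [16]. Projection methods that converge for all P-matrices have been obtained from a feasibility reformulation [1].

The closest earlier results are the stabilization theorem of Fisher and Fuller [8] and its version for all principal submatrices by Locatelli and Schiavoni [12]. They imply that every P-matrix has a diagonal splitting that converges locally at nondegenerate solutions, with widely separated diagonal entries. Our result shows that the $n(n-1)/2$ additional parameters of a symmetric matrix cannot remove the need for this separation. Exponential lower bounds are classical for pivoting methods [15], but we know of no earlier bound of this kind that holds for all symmetric splittings at once.

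Section 2 collects some tools. Section 3 proves the lower bound and discusses its sharpness. Section 4 contains the polynomial upper bounds, and Section 5 some final remarks.

Regarding notation, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\min$ and $\max$ of vectors are taken componentwise. The principal submatrix of $A$ with index set $\alpha$ is $A_{\alpha\alpha}$. A matrix is *positive stable* if all its eigenvalues have positive real part. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2 Mathematical Background

In this section, $M$ and $B$ are P-matrices, so that the following method is well-defined for every $q$. For symmetric $B$ it coincides with (1).

**Algorithm 2.1** *(Splitting Method)*

(A) Choose $s^0\ge0$ and set $i:=0$.

(B) Let $s^{i+1}$ be the solution of LCP$(q+(M-B)s^i,B)$.

(C) Increase $i$ by one and return to (B).

Let $s^*$ denote the solution of LCP$(q,M)$. The *halving time* $h(B)$ is the least $i$ such that $\|s^i-s^*\|\le\frac12\|s^0-s^*\|$ for all $q$ and all $s^0\ge0$. We set $h(B)=\infty$ if there is no such $i$. The *local convergence factor* $r(B)$ is the largest spectral radius among the matrices

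$$T_\alpha:=I-B_{\alpha\alpha}^{-1}M_{\alpha\alpha},\qquad\emptyset\ne\alpha\subseteq\{1,\dots,n\}.$$

The two quantities are connected by the usual linearization at a nondegenerate solution.

**Proposition 2.2** *The following statements hold:*

*(a) If $h(B)<\infty$, then $r(B)<1$ and $h(B)\ge1/(2(1-r(B)))$.*

*(b) If $r(B)<1$ and $W:=B-\frac12M$, then $W_{\alpha\alpha}^{-1}M_{\alpha\alpha}$ exists and is positive stable for every nonempty $\alpha$.*

**Proof.** (a) Let $s^*$ be the indicator vector of $\alpha$, and choose $q$ so that $Ms^*+q$ is the indicator vector of the complement. Let $s^0=s^*+(x,0)$ with a small $x\in\mathbb R^\alpha$, and put $s:=s^*+(T_\alpha x,0)\geq 0$. The vector $Bs+(M-B)s^0+q$ vanishes on $\alpha$ and is positive elsewhere. Hence $s^1=s$.

With $h=h(B)$, it follows that $s^h-s^*=(T_\alpha^hx,0)$ for all sufficiently small $x$. Thus $\|T_\alpha^h\|\le\frac12$ for all $\alpha$, and

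$$\tfrac12\ge r(B)^h\ge1-h(1-r(B)).$$

(b) The eigenvalues of $M_{\alpha\alpha}^{-1}W_{\alpha\alpha}$ are the numbers

$$\frac{1+\xi}{2(1-\xi)}, \tag{2}$$

where $\xi$ runs through the eigenvalues of $T_\alpha$. They have positive real part since $|\xi|<1$. □

The proof of (a) works in any norm, so our lower bound does not depend on how the error is measured.

We will use Turán's theorem in the following form, see [2].

**Proposition 2.3** *A graph with $m$ vertices and average degree $\chi$ has at least $m/(1+\chi)$ pairwise nonadjacent vertices.*

Our last tool says that a nearly symmetric P-matrix is nearly positive semidefinite.

**Lemma 2.4** *Let $G-K$ be a P-matrix of order $m$ with $G$ symmetric. Then $\lambda_{\min}(G)\ge-2m\|K\|$.*

**Proof.** Let $G_p,K_p$ be the leading blocks of order $p$. Put $\lambda_0:=0$ and $\lambda_p:=\min\{0,\lambda_{\min}(G_p)\}$. If the assertion fails, then $\lambda_{p-1}-\lambda_p>2\|K\|$ for some $p$.

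Let $t:=-(\lambda_{p-1}+\lambda_p)/2>0$. By interlacing, $G_p+tI$ has one eigenvalue below $-\|K\|$, and all others exceed $\|K\|$. So $G_p+tI-\tau K_p$ is nonsingular for $\tau\in[0,1]$, and $\det(G_p-K_p+tI)<0$. This is impossible for the P-matrix $G_p-K_p$. □

## 3 Lower Bound for Splitting Methods

### 3.1 Statement of Example

Throughout this section, $n\ge5$ and

$$M:=S+\eta N,\qquad\eta:=n^{-8},\qquad S_{ij}:=\operatorname{sign}(j-i),\qquad N_{ij}:=\begin{cases}1,&i=j,\\3(i-j)^2,&i\ne j,\end{cases} \tag{3}$$

except in Proposition 3.7. Row and column sums give $\|S\|\le n-1$ and $\|N\|\le n^3$, so $\|M\|\le n$.

The matrix $S$ is known as an extremal example for the sign-real spectral radius, see Rump [19]. The choice of $N$ is suggested by Szegő's inequality for alternating sums [20]. The next result is a stable form of its quadratic case.

**Lemma 3.1** *For all $x\in\mathbb R^n$, we have $x^TNx\ge\|x\|^2-12n^3\nu_S(x)$.*

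**Proof.** Since $x^TSx=0$, the number $\omega:=n\nu_S(x)$ is nonnegative. Replacing $x$ by $-x$ if necessary, we assume $T:=\sum_ix_i\ge0$. For $1\le j<n$, let $P_j:=\sum_{i\le j}x_i$ and $Q_j:=T-P_j$. Skew-symmetry gives

$$P_jQ_j=\sum_{i\le j}x_i(Sx)_i=-\sum_{i>j}x_i(Sx)_i\ge-\omega .$$

If one of $P_j,Q_j$ equals $-p<0$, the other equals $T+p$, so $pT\le\omega$ and $p^2\le\omega$. In particular, all $P_j$ and $Q_j$ are at most $T+\sqrt\omega$. Therefore $P_jQ_l\ge-2\omega$ for all $j,l$.

For $i<k$, there are $(k-i)^2$ pairs $(j,l)$ with $j,l\in\{i,\dots,k-1\}$. Hence

$$x^TNx-\|x\|^2=6\sum_{i<k}(k-i)^2x_ix_k=6\sum_{j,l=1}^{n-1}P_{\min\{j,l\}}Q_{\max\{j,l\}}\ge-12n^2\omega.\qquad\square$$

**Proposition 3.2** *The following statements hold:*

*(a) $M$ is a P-matrix with $\kappa(M)\le4n^{10}$.*

*(b) If $\nu_M(x)\le R\|x\|$, then $x^TMx\ge\frac\eta4\|x\|^2-144n^{-2}R^2$.*

**Proof.** We have $\nu_S(x)\le\nu_M(x)+\eta n^3\|x\|^2$ and $12\eta n^6\le\frac12$. So Lemma 3.1 yields

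$$x^TMx=\eta\,x^TNx\ge\tfrac\eta2\|x\|^2-12\eta n^3\nu_M(x).$$

Since $x^TMx\le n\nu_M(x)$ and $12\eta n^3\le n$, we get $\nu_M(x)\ge\eta\|x\|^2/(4n)$. This proves (a). Part (b) follows from the same display and $12n^3R\|x\|\le\frac14\|x\|^2+144n^6R^2$. □

### 3.2 Rate of Convergence

We show that only a few diagonal entries of $B-\frac12M$ can be close to each other. Among indices with close diagonal entries, stability on pairs forces most off-diagonal entries to be small. Stability on triples then fails unless the indices are very unevenly spaced.

In the next three lemmas, $n^{-6}\le\varepsilon\le1$, the index set $J$ has $m$ elements, and $W$ is a matrix such that

- (W1) $W_{\alpha\alpha}^{-1}M_{\alpha\alpha}$ exists and is positive stable for all nonempty $\alpha\subseteq J$,
- (W2) $W_{ij}\le W_{ji}$ for all $i<j$ in $J$,
- (W3) $1\le W_{ii}\le1+\varepsilon$ for all $i\in J$.

We write $W_{JJ}=G-K$ with $G$ symmetric and $K$ skew-symmetric. Then $K_{ij}\ge0$ for $i<j$ by (W2). Taking determinants in (W1) shows that $W_{JJ}$ is a P-matrix.

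**Lemma 3.3** *We have $K_{ij}\le4\eta N_{ij}$ for all $i<j$ in $J$, and $\sum_{i\ne j}|G_{ij}|\le8m$.*

**Proof.** Let $\alpha=\{i,j\}$ with $i<j$. By (W1),

$$0<\operatorname{tr}\big(\operatorname{adj}(W_{\alpha\alpha})M_{\alpha\alpha}\big)=\eta(W_{ii}+W_{jj})-2K_{ij}-2\eta N_{ij}G_{ij}.$$

Hence

$$K_{ij}+\eta N_{ij}G_{ij}<2\eta. \tag{4}$$

Moreover, $\det W_{\alpha\alpha}>0$ gives $|G_{ij}|\le2+K_{ij}$. Inserting this into (4), and using $N_{ij}\ge3$ and $\eta N_{ij}\le\frac14$, we obtain the first assertion.

Consequently $\|K\|\le4\eta n^3$, and Lemma 2.4 gives $\lambda_{\min}(G)\ge-1$. Testing with the vector of all ones shows that $\sum_{i\ne j}G_{ij}\ge-3m$. On the other hand, (4) and $K_{ij}\ge0$ imply $G_{ij}\le2/(3(i-j)^2)$. So the positive off-diagonal entries of each row sum to at most $2\pi^2/9<\frac52$. Thus

$$\sum_{i\ne j}|G_{ij}|=2\sum_{i\ne j}\max\{0,G_{ij}\}-\sum_{i\ne j}G_{ij}\le8m.\qquad\square$$

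**Lemma 3.4** *There is an absolute constant $c_1\ge1$ with the following property. If $i<j<l$ belong to $J$ and $|G_{ij}|,|G_{il}|,|G_{jl}|\le\varepsilon$, then*

$$\min\{j-i,\,l-j\}\le c_1\varepsilon\,(l-i).$$

**Proof.** Restrict all matrices to $\{i,j,l\}$, and put $a:=j-i$, $b:=l-j$ and $\Delta:=a+b$. For a symmetric $X$ and a skew-symmetric $Y$ of order three, one has

$$\det(X+Y)=\det X+y^TXy,\qquad y:=(Y_{23},-Y_{13},Y_{12})^T.$$

With $v:=(1,-1,1)^T$ and $u:=(K_{jl},-K_{il},K_{ij})^T$, this gives

$$\det(M+zW)=\det(\eta N+zG)+(v-zu)^T(\eta N+zG)(v-zu)=:\sum_{k=0}^3p_kz^k .$$

The entries of $G-I$ are at most $\varepsilon$ in modulus. Those of $\eta N$ and, by Lemma 3.3, those of $u$ are $O(\eta\Delta^2)$, where $\eta\Delta^2\le n^{-6}\le\varepsilon$. Furthermore, $\operatorname{tr}N=3$ and

$$v^TNv=3+6(\Delta^2-a^2-b^2)=3+12ab.$$

Expanding, we find

$$\begin{aligned}
p_0&=\eta\big(3+12ab+O(\varepsilon\Delta^2)\big),&p_1&=3+O(\varepsilon),\\
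p_2&=\eta\big(3+O(\varepsilon\Delta^2)\big)-2v^Tu,\qquad&p_3&=1+O(\varepsilon).
\end{aligned}$$

By (W1), all roots lie in the open left half-plane and $p_3=\det W>0$. The Routh–Hurwitz criterion says that all $p_k$ are positive and $p_1p_2>p_0p_3$. Since $v^Tu\ge0$, it follows that

$$9>3+12ab-O(\varepsilon\Delta^2).$$

The assertion now follows from $12ab-6\ge6ab\ge3\Delta\min\{a,b\}$. □

From now on we fix

$$\ell:=\big\lceil\sqrt{\log_2n}\,\big\rceil,\qquad\varepsilon:=2^{-\ell}/c_1,$$

and take $n$ so large that $\varepsilon\ge n^{-6}$.

**Lemma 3.5** *We have $m\le9\cdot2^\ell/\varepsilon$.*

**Proof.** Join distinct $i,j\in J$ by an edge if $|G_{ij}|>\varepsilon$. By Lemma 3.3, the average degree is at most $8/\varepsilon$. Proposition 2.3 provides a set $J'\subseteq J$ without edges such that $|J'|\ge\varepsilon m/9$.

We claim that every subset of $J'$ with diameter less than $2^{\ell p}$ has at most $2^p$ elements. This is clear for $p=0$. Let $p\ge1$, and consider a subset with diameter $\Delta<2^{\ell p}$. By Lemma 3.4, each of its elements lies within $2^{-\ell}\Delta$ of the smallest or of the largest one. So the subset is a union of two sets with diameter less than $2^{\ell(p-1)}$, and the claim follows by induction.

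As $2^{\ell^2}\ge n$, we conclude that $|J'|\le2^\ell$. □

Call a pair $i<j$ *exceptional* for $B$ if

$$|B_{ij}-B_{ji}|>\tfrac12|M_{ij}-M_{ji}|,$$

and let $\chi(B)$ be the average degree of the graph of exceptional pairs on $\{1,\dots,n\}$. We can now prove the main result.

**Theorem 3.6** *There are absolute constants $c_2>0$ and $n_0$ such that the following holds for $n\ge n_0$ and the matrix $M$ from (3). For every P-matrix $B$,*

$$r(B)\ge1-2e^{-\Lambda}\quad\text{and}\quad h(B)\ge\tfrac14e^{\Lambda},\qquad\text{where}\quad\Lambda:=\frac{c_2\,n\,8^{-\sqrt{\log_2n}}}{1+\chi(B)} .$$

*In particular, $h(B)\ge\exp(n^{1-o(1)})$ uniformly over all symmetric positive definite $B$.*

**Proof.** By Proposition 2.2 (a), it suffices to prove the first inequality, and we may assume $\delta:=1-r(B)>0$. Then $W:=B-\frac12M$ satisfies (W1) on every index set by Proposition 2.2 (b).

By Proposition 2.3, some set $J_0$ of at least $n/(1+\chi(B))$ indices contains no exceptional pair. Since $M_{ij}-M_{ji}=2$ for $i<j$, property (W2) holds on $J_0$.

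Formula (2) for singletons gives $\eta\delta/4\le W_{ii}\le\eta/\delta$. This range is covered by at most

$$1+\frac{\ln(4/\delta^2)}{\ln(1+\varepsilon)}\le\frac5\varepsilon\ln\frac2\delta$$

intervals of the form $[w,(1+\varepsilon)w]$. For each of them, Lemma 3.5 applies to the matrix $W/w$ and the set of those $i\in J_0$ for which $W_{ii}$ lies in the interval. Therefore

$$\frac n{1+\chi(B)}\le\frac{45\cdot2^\ell}{\varepsilon^2}\ln\frac2\delta\le360\,c_1^2\,8^{\sqrt{\log_2n}}\,\ln\frac2\delta .$$

This is the assertion with $c_2:=1/(360c_1^2)$. □

Projected SOR in the natural order also has $\chi(B)=0$, even with a separate relaxation parameter for each coordinate. Indeed, $B$ is then a positive diagonal matrix plus the strictly lower part of $M$, whose entries have modulus less than one. Block Jacobi and forward block SOR, with consecutive blocks of size at most $p$, have $\chi(B)\le p-1$. In general, a polynomial halving time requires $n^{2-o(1)}$ exceptional pairs.

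### 3.3 Sharpness

We first show that the exponent in the bound on $r(B)$ is optimal up to a factor $n^{o(1)}$. This is the construction of Fisher and Fuller [8] with explicit constants.

**Proposition 3.7** *Let $M$ be any P-matrix of order $n$, and let $\kappa:=\kappa(M)$. There is a positive diagonal matrix $B$ with $r(B)\le1-(20n^2\kappa^2)^{-n}/(2\kappa)$. For the matrix (3), this bound is $1-e^{-O(n\log n)}$.*

**Proof.** Normalize $\|M\|=1$. For $i\notin\beta$, let $x$ be supported on $\beta\cup\{i\}$ with $x_i=1$ and $(Mx)_\beta=0$. Then $p:=(Mx)_i$ is the ratio of the principal minors for $\beta\cup\{i\}$ and $\beta$. From $\|x\|^2/\kappa\le p\le\|x\|$ we get $1/\kappa\le p\le\kappa$.

Put $\omega:=1/(20n^2\kappa^2)$ and $B^{-1}:=\operatorname{diag}(\omega,\dots,\omega^n)$. Fix $\alpha$ with $|\alpha|=m$. Let $e_k$ be the sum of the principal minors of order $k$ of $B_{\alpha\alpha}^{-1}M_{\alpha\alpha}$, and let $f_k$ be the leading one. At most $n^{2j}$ of these minors differ from the leading one in $j$ indices, and each of them is at most $(\omega\kappa^2)^jf_k$. Hence $f_k\le e_k\le2f_k$, and

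$$\frac{e_k^2}{e_{k-1}e_{k+1}}\ge\frac1{4\omega\kappa^2}>4\qquad(0<k<m).$$

A polynomial whose positive coefficients satisfy these inequalities has only real roots [11]. So the eigenvalues of $B_{\alpha\alpha}^{-1}M_{\alpha\alpha}$ are real and positive. Their sum is $e_1\le1$, and the sum of their reciprocals is $e_{m-1}/e_m\le2\kappa\omega^{-n}$. This gives the assertion. □

Next we turn to the fraction $\frac12$ in the definition of an exceptional pair. Theorem 3.6 applies with $\chi(B)=0$ to every P-matrix of the form $B=G+\frac12M$ with $G$ symmetric. A slightly larger multiple of $M$ already permits a polynomial local factor.

**Proposition 3.8** *Let $M$ be given by (3), and let $\frac12+144n^{-2}\le\theta\le1$. Then $B:=I+\theta M$ is positive definite and $r(B)\le1-n^{-10}/16$.*

**Proof.** Positive definiteness follows from $\eta\|N\|<1$. For $x$ supported on $\alpha$, Proposition 3.2 (b) holds with $R=\|M_{\alpha\alpha}x_\alpha\|$. Apply it to the real and imaginary parts of a unit eigenvector of $M_{\alpha\alpha}$ with eigenvalue $\lambda$, and add. This gives

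$$\operatorname{Re}\lambda\ge\tfrac\eta4-144n^{-2}|\lambda|^2.$$

The corresponding eigenvalue $\xi=1-\lambda/(1+\theta\lambda)$ of $T_\alpha$ therefore satisfies

$$1-|\xi|^2=\frac{2\operatorname{Re}\lambda+(2\theta-1)|\lambda|^2}{|1+\theta\lambda|^2}\ge\frac\eta{8n^2}.\qquad\square$$

## 4 Methods with a Polynomial Rate

We now show that the other linearly convergent solver in [9], and the two-level method itself, escape Theorem 3.6. We write $F(x):=Mx+q$.

### 4.1 Extragradient Method

Starting from $s^0\ge0$, Korpelevich's method [10] computes

$$\bar s^i:=\max\{0,s^i-\gamma F(s^i)\},\qquad s^{i+1}:=\max\{0,s^i-\gamma F(\bar s^i)\}.$$

Its global Q-linear convergence is shown in [9] for symmetric positive definite matrices. For the indefinite matrix (3), Proposition 3.2 (b) takes the place of monotonicity, in the spirit of the weak Minty condition of [5].

**Theorem 4.1** *Let $M$ be given by (3) with $n\ge5184$, and let $\gamma=1/(2n)$. Then, for all $q$, all $s^0\ge0$ and all $i$,*

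$$\|s^{i+1}-s^*\|^2\le(1-n^{-9}/8)\,\|s^i-s^*\|^2 .$$

**Proof.** Let $x,y,z$ be the errors of $s^i,\bar s^i,s^{i+1}$. The two projections give

$$z^T(x-z)\ge\gamma F(\bar s^i)^Tz,\qquad(x-y-\gamma F(s^i))^T(z-y)\le0.$$

Also $y_jF_j(s^*)\ge0$ for every $j$. Since $\gamma\|M\|\le\frac12$, it follows that

$$\begin{aligned}
\|z\|^2&\le\|x\|^2-\|x-y\|^2-\|y-z\|^2+2\gamma(z-y)^TM(x-y)-2\gamma F(\bar s^i)^Ty\\
&\le\|x\|^2-\tfrac34\|x-y\|^2-2\gamma\,y^TMy .
\end{aligned}$$

Componentwise, the first projection yields $y_j(x-y)_j\ge\gamma y_jF_j(s^i)\ge\gamma y_j(Mx)_j$. Hence

$$\nu_M(y)\le\|y\|\,\|(\gamma^{-1}I-M)(x-y)\|\le3n\|x-y\|\,\|y\|.$$

Proposition 3.2 (b) now gives $y^TMy\ge\frac\eta4\|y\|^2-1296\|x-y\|^2$. Therefore

$$\|z\|^2\le\|x\|^2-\tfrac12\|x-y\|^2-\tfrac\eta{4n}\|y\|^2\le\big(1-\tfrac\eta{8n}\big)\|x\|^2.\qquad\square$$

### 4.2 Inexact QP-based Method

In this subsection, $M$ is an arbitrary P-matrix and $\kappa:=\kappa(M)$. We divide $M$ and $q$ by $\|M\|$, which changes neither $\kappa$ nor the solution $x^*$, and so assume $\|M\|=1$. Let

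$$\varphi(a,b):=\sqrt{a^2+b^2}-a-b,\qquad\Phi_i(x):=\varphi(x_i,F_i(x)),\qquad\Psi:=\tfrac12\|\Phi\|^2 .$$

The following method is Algorithm 3.2 of [9], with regularization at most one and with the splitting matrix $18I$ in the inner iteration.

**Algorithm 4.2** *(Inexact QP-based Method)*

(S.0) Choose $x^0\ge0$ and $\sigma,\beta,\tau\in(0,1)$. Set $k:=0$.

(S.1) Put $g^k:=\nabla\Psi(x^k)$. If $\min\{x^k,g^k\}=0$, stop.

(S.2) Choose $H_k$ in Clarke's generalized Jacobian $\partial\Phi(x^k)$ and $\rho_k\in[0,1]$. Put $A_k:=H_k^TH_k+\rho_kI$ and $q^k:=g^k-A_kx^k$. Starting from $s^0:=x^k$, iterate

$$s^{j+1}:=\max\{0,s^j-(A_ks^j+q^k)/18\}$$

up to the first $j\ge1$ with $\|\min\{s^j,A_ks^j+q^k\}\|\le\tau\|\Phi(x^k)\|$. Set $d^k:=s^j-x^k$.

(S.3) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $\Psi(x^k+td^k)\le(1-\sigma t^2)\Psi(x^k)$.

(S.4) Set $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one and return to (S.1).

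We recall from [6] that every $H\in\partial\Phi(x)$ satisfies $\nabla\Psi(x)=H^T\Phi(x)$ and has the form

$$H=-\operatorname{diag}(a)-\operatorname{diag}(b)M,\qquad(a_i-1)^2+(b_i-1)^2\le1. \tag{5}$$

Here $(a_i,b_i)=-\nabla\varphi(x_i,F_i(x))$ unless $x_i=F_i(x)=0$. In particular, $a_i,b_i\in[0,2]$ and $a_i+b_i>\frac12$.

The function $\varphi^2$ is $C^1$, positively homogeneous of degree two and smooth away from the origin. So $\nabla\Psi$ is Lipschitz continuous with an absolute constant $L\ge2$.

We need two lemmas. The first bounds matrices of the type studied by Chen and Xiang [3]. The second is a quantitative form of Fischer's result on constrained stationary points [7].

**Lemma 4.3** *Let $D$ be diagonal with entries in $[0,1]$. Then $I-D+DM$ and $I-D+DM^T$ have inverses of norm at most $3\kappa$. Consequently, every matrix of the form (5) satisfies $\|H\|\le4$ and $\|H^{-1}\|\le6\kappa$.*

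**Proof.** Let $y=(I-D+DM)z$ and $x:=z-y$. Then $x_i(Mz-y)_i\le0$ for all $i$, so $\nu_M(x)\le\|x\|\,\|y-My\|$. Hence $\|x\|\le2\kappa\|y\|$ and $\|z\|\le3\kappa\|y\|$.

For the second matrix, consider its transpose. Let $y=(I-D+MD)z$ and $x:=Dz$. Then $x_i(Mx)_i\le x_iy_i$, so $\|x\|\le\kappa\|y\|$. Since $z=x+y-Mx$, again $\|z\|\le3\kappa\|y\|$.

Finally, $H=-\operatorname{diag}(a+b)(I-D+DM)$ with $D_{ii}=b_i/(a_i+b_i)$. □

**Lemma 4.4** *For all $x\ge0$, we have $\|\Phi(x)\|\le14\kappa\,\|\min\{x,\nabla\Psi(x)\}\|$.*

**Proof.** Put $u_i:=-a_i\Phi_i(x)$, $v_i:=-b_i\Phi_i(x)$ and $w:=M^Tv$. Then $\nabla\Psi(x)=u+w$ and $u_iv_i\ge0$. Let $\zeta:=\min\{x,u+w\}$.

If $\Phi_i(x)<0$, then $x_i,F_i(x)>0$, so $a_i,b_i\le1$ and $|\Phi_i(x)|\le x_i$. Otherwise $u_i,v_i\le0$. Thus $u\le x$ and $v\le x$.

If $v_i,w_i>0$, then $\zeta_i\ge\min\{v_i,w_i\}$. If $v_i,w_i<0$, then $\zeta_i\le w_i$. In all other cases, some convex combination of $v_i$ and $w_i$ vanishes. So there is a $D$ as in Lemma 4.3 with $\|(I-D)v+Dw\|\le\|\zeta\|$, and hence

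$$\|w\|\le\|v\|\le3\kappa\|\zeta\|.$$

Moreover, $u_i-|w_i|\le\zeta_i\le u_i+|w_i|$, so $\|u\|\le\|\zeta\|+\|w\|$. The assertion follows from $\|\Phi(x)\|\le2\|u+v\|$. □

**Theorem 4.5** *Let $M$ be a P-matrix with $\|M\|=1$. For every $q$, every $x^0\ge0$ and every $\epsilon\in(0,\frac12]$, Algorithm 4.2 reaches $\|x^k-x^*\|\le\epsilon\|x^0-x^*\|$ within $O(\kappa^4\log(\kappa/\epsilon))$ outer iterations. Each of them needs $O(\kappa^2\log(2\kappa))$ inner iterations. The constants depend only on $\sigma,\beta,\tau$.*

**Proof.** By Lemma 4.4, the algorithm can stop only at $x^*$. By Lemma 4.3, the eigenvalues of $A_k$ lie in $[1/(36\kappa^2),17]$. So the inner iteration is a contraction with factor $1-1/(648\kappa^2)$.

Let $x^k+\hat d$ be its fixed point. Optimality gives $\hat d^TA_k\hat d\le-(g^k)^T\hat d$, hence $\|\hat d\|\le144\kappa^2\|\Phi(x^k)\|$. The residual in (S.2) is at most $18\|s^j-x^k-\hat d\|$. This proves the bound on the inner iterations.

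These iterations are projected gradient steps for $f(d):=(g^k)^Td+\frac12d^TA_kd$, and each lowers $f$ by at least $9\|s^{j+1}-s^j\|^2$. Since $\|s^1-s^0\|\ge\|\min\{x^k,g^k\}\|/18$, Lemma 4.4 gives

$$-(g^k)^Td^k=-f(d^k)+\tfrac12(d^k)^TA_kd^k\ge\frac{\Psi(x^k)+\|d^k\|^2}{3528\,\kappa^2}.$$

For $0<t\le\bar t:=1/(1764L\kappa^2)$, it follows that

$$\Psi(x^k+td^k)\le\Psi(x^k)+t(g^k)^Td^k+\tfrac L2t^2\|d^k\|^2\le(1-\sigma t^2)\Psi(x^k).$$

Hence $t_k\ge\beta\bar t$ and $\Psi(x^{k+1})\le(1-\sigma\beta^2\bar t^{\,2})\Psi(x^k)$.

Finally, the Euclidean norm on $\mathbb R^2$ is 1-Lipschitz, so $\Phi(x)=\Phi(x)-\Phi(x^*)=H(x-x^*)$ for some matrix $H$ of the form (5). Lemma 4.3 therefore yields

$$\|x^k-x^*\|\le24\kappa\,(1-\sigma\beta^2\bar t^{\,2})^{k/2}\,\|x^0-x^*\|.\qquad\square$$

An inner iteration costs one product with $M$, one with $M^T$ and $O(n)$ further operations. For the matrix (3) we have $\kappa\le4n^{10}$, so Algorithm 4.2 halves the error with a number of operations polynomial in $n$.

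## 5 Concluding Remarks

The outer level of the inexact QP-based method cannot be replaced by a better choice of a fixed symmetric splitting. With that level, a multiple of the identity is a good enough splitting matrix for every well-conditioned P-matrix. Without it, even the best dense symmetric splitting can need $\exp(n^{1-o(1)})$ quadratic programs.

The separation is asymptotic, and we have not optimized the polynomial exponents. The lower bound concerns a matrix $B$ that is fixed during the iteration and serves all right-hand sides. It does not cover all nonsymmetric positive definite splittings, as Proposition 3.8 shows. Whether some other polynomially conditioned P-matrices defeat those as well remains open.
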